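# Efficient Estimation in Mark-Specific Proportional Hazards Models for Recurrent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent events often carry a continuous mark, such as the dosage of an opioid refill. Yang, Zeng, Bicket and Li (2025) proposed a marginal mark-specific proportional hazards model for the gap times. They proved asymptotic normality of a kernel estimator that weights each subject by the inverse number of events, and left other weights open. We derive the information bound for this model and construct an estimator that attains it, with weights built from U-statistics of each subject's other events. Its asymptotic variance never exceeds that of the inverse-count estimator and can be smaller by an arbitrarily large factor. The limit theorem requires $nh\to\infty$ instead of $nh^3\to\infty$. It covers rate-optimal bandwidths and boundary marks, and needs no derivatives of the baseline hazard. When covariates, follow-up and subject-specific hazards are bounded, a matching local minimax bound shows that no estimator can improve on this variance.

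## 1 Introduction

After surgery, both the timing and the dosage of opioid refills carry information about a patient's risk. A dosage-specific analysis can use only the refills near the dosage of interest, so precision is scarce even in a large registry. It therefore matters whether the analysis extracts all the information in those refills.

Marginal methods for gap times must allow for the informative number of observed events. Wang and Chang (1999) weighted each subject's gaps by the inverse of their number, allowing a further factor that depends on follow-up time. Huang and Chen (2003) used inverse-count weights in the Cox model, and Luo and Huang (2011) developed them into a general weighted risk-set method. For a single event, Sun, Gilbert and McKeague (2009) introduced the proportional hazards model with a continuous mark. Yang et al. (2025) joined these two lines of work. Their Theorem 2 gives $\sqrt{nh}\{\hat\beta(v)-\beta(v)\}\to N(0,\Gamma(v))$ at interior marks when $nh^3\to\infty$ and $nh^5\to0$, and their discussion raises the question of other weights.

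Efficiency has been studied in neighbouring problems. Cai et al. (2007) optimally combined local estimators across failure types. Cortese and Scheike (2026) treated marginal means on the total time scale, using censoring augmentation of the kind introduced by Robins and Rotnitzky (1992). To our knowledge, no information bound or efficient estimator is available for the mark-specific gap time model.

We provide both. The censoring augmentation terms can be averaged over all orderings of a subject's events, which turns them into U-statistics. We show that these U-statistics, together with functions of the gap time, covariates and follow-up time, exhaust the available information.

Section 2 presents the model, estimator and theorems. Section 3 quantifies the efficiency gain, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Mark-specific Model for Recurrent Gap Times

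A subject has covariates $Z\in\mathbb R^p$, a latent variable $\gamma$, a follow-up time $C$, and events $\xi_j=(T_j,V_j)$ with gap time $T_j>0$ and mark $V_j\in[0,1]$. Given $(Z,\gamma)$, the $\xi_j$ are i.i.d. with law $F$ and density $f$. The distribution of $\gamma$ and the dependence of $F$ on $(Z,\gamma)$ are unspecified. Given $Z$, the time $C$ is independent of $(\gamma,\xi_1,\xi_2,\dots)$.

Let $M=\max\{k\ge0:T_1+\dots+T_k\le C\}$ and $R=\max(M,1)$. We observe $n$ independent copies of $(Z,C,\xi_1,\dots,\xi_M)$. The marginal mark-specific hazard of $\xi_1$ satisfies
$$\lambda(t,u\mid Z)=\lambda_0(t,u)\exp\{\beta(u)^{\rm T}Z\},\qquad t\le\tau. \tag{1}$$
Write $P$ for the true law, $S(t\mid z)=P(T_1\ge t\mid Z=z)$ and $G(t\mid z)=P(C\ge t\mid Z=z)$.

The *context* of the $j$th observed event is $e_j=(Z,C,T_j,\{\xi_k:k\le M,\ k\ne j\})$, with the other events unordered. Define a measure $\mu_u$ on sequences $(\gamma,z,c,t,x_1,x_2,\dots)$ by
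$$\int a\,d\mu_u=E\int_0^{\tau\wedge C}a(\gamma,Z,C,t,\xi_2,\xi_3,\dots)f(t,u)\,dt.$$
It describes a subject whose first event is observed at time $t$ with mark $u$. Let $\sigma_k$ be $t$ plus the gap times of $x_1,\dots,x_k$. Put $m=\max\{k\ge0:\sigma_k\le c\}$, $R=m+1$ and $e=(z,c,t,\{x_1,\dots,x_m\})$. Given $(Z,C,M)$, the observed events are exchangeable, so
$$E\Big[\frac1R\sum_{j\le M}\mathbb 1(T_j\le\tau)\,a(V_j,e_j)\Big]=\int_0^1\!\!\int a(u,e)\,d\mu_u\,du. \tag{2}$$
We fix a mark $v\in[0,1]$ and write $\mu=\mu_v$.

### 2.2 Augmented Weights for Estimation

Let $\mathcal H$ be the Hilbert space of functions of $e$ with inner product $\langle a,b\rangle=\int ab^{\rm T}R^{-1}d\mu$. Let $\mu^{(k)}$ be the marginal measure of $(z,c,t,x_1,\dots,x_k)$ under $\mu$ on $\{m\ge k\}$. Define
$$\mathcal D_0=\{d\in L^2(\mu^{(0)}):E_{\mu^{(0)}}[d\mid t]=0\},$$
$$\mathcal D_k=\{d\in L^2(\mu^{(k)}):E_{\mu^{(k)}}[d\mid z,t,x_1,\dots,x_k]=0\},\quad k\ge1.$$
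The second conditional expectation averages $c$ over the law of $C$ given $Z=z$ and $C\ge\sigma_k$. It does not involve the latent distribution.

Let $U_kd(e)$ be the average of $d(z,c,t,x_{j_1},\dots,x_{j_k})$ over distinct $j_1,\dots,j_k\le m$. Set $U_0d=d$, and $U_kd=0$ if $m<k$. Let $\mathcal A$ be the closed span in $\mathcal H$ of all $U_k\mathcal D_k$, $k\ge0$, and let $\mathcal A_0$ be the closure of $\mathcal D_0$. Let $a_*$ and $a_\circ$ be the componentwise projections of $Rz$ on $\mathcal A$ and $\mathcal A_0$. Define the information matrices
$$I=\langle a_*,a_*\rangle,\qquad I_0=\langle a_\circ,a_\circ\rangle.$$

**Smoothing.** Let $\mathcal Y$ be $[-1,1]$, $[0,1]$ or $[-1,0]$ according as $v$ is interior, $0$ or $1$. Put $\mathcal V=v+h\mathcal Y$, $\mathcal E=(0,\tau]\times\mathcal V$ and $y=(u-v)/h$. Let $K$ be a bounded probability density on $\mathcal Y$, and let $\pi(y)=(1,y,\dots,y^r)^{\rm T}$. Set
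$$Q=\int K\pi\pi^{\rm T},\qquad \chi(y)=\pi(0)^{\rm T}Q^{-1}\pi(y),\qquad K^*=K\chi,\qquad \nu=\int K^{*2}.$$
Then $\int K^*\pi=\pi(0)$. For interior $v$, symmetric $K$ and $r\le1$, we have $K^*=K$. With $y_{ij}=(V_{ij}-v)/h$, write
$$\mathbb P_na=\frac1{nh}\sum_{i=1}^n\frac1{R_i}\sum_{j\le M_i}\mathbb 1(\xi_{ij}\in\mathcal E)K(y_{ij})\,a(y_{ij},e_{ij}).$$

Let $\bar Y_i(t)=M_i^{-1}\sum_{j\le M_i}\mathbb 1(T_{ij}\ge t)$ if $M_i\ge1$, and $\bar Y_i(t)=\mathbb 1(C_i\ge t)$ otherwise. For a function $q(z,c)$, put
$$\hat s[q](t,\theta)=\frac1n\sum_{i=1}^n\bar Y_i(t)\exp(\theta^{\rm T}Z_i)\,q(Z_i,C_i),\qquad s[q]=E\hat s[q].$$

**Estimating functions.** We use two countable families:
$$\mathbb 1(t\le t')\{q(z,c)\,s[1](t,\theta)-s[q](t,\theta)\}, \tag{3}$$
$$U_kd,\quad d=q_k(z,t,x_1,\dots,x_k)\{\mathbb 1(c\ge c')G(\sigma_k\mid z)-G(c'\vee\sigma_k\mid z)\},\quad k\ge1. \tag{4}$$
Here $t'$ and $c'$ are rational, and $q$ and $q_k$ are indicators of lower orthants with rational corners. Enumerate these functions, divide the $j$th by $j$, and stack the first $L_n$ into a vector $\phi(e;\theta)$. Let $\hat\phi$ be its version with $\hat s$ and an estimator $\hat G$.

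**The estimator.** Fix $\tau_0\le\tau$. Let the $p\times(r+1)$ matrix $\hat\Theta$ maximize
$$l_n(\Theta)=\mathbb P_n\big[\mathbb 1(t\le\tau_0)\{z^{\rm T}\Theta\pi(y)-\log\hat s[1](t,\Theta\pi(y))\}\big].$$
This is a local polynomial partial likelihood, in the spirit of Fan, Gijbels and King (1997). For $r=0$ it gives the estimator of Yang et al. with cut-off $\tau_0$.

Evaluate $\hat\phi$ and $\partial_\theta\hat\phi$ at $\theta=\hat\Theta\pi(y)$. For a ridge parameter $\rho_n>0$, compute
$$\hat\Omega=\mathbb P_n[\hat\phi\hat\phi^{\rm T}/R],\quad \hat D=-\mathbb P_n\partial_\theta\hat\phi,\quad \hat W=(\hat\Omega+\rho_n{\rm Id})^{-1}\hat D,\quad \hat I=\hat W^{\rm T}\hat D.$$
The proposed estimator is
$$\tilde\beta(v)=\hat\Theta\pi(0)+\hat I^{-1}\hat W^{\rm T}\mathbb P_n[\chi\hat\phi].$$
We write $\tilde\beta_0(v)$ for the version that uses only (3) and so needs no $\hat G$. The use of a growing list of moments follows Chamberlain (1987), and the ridge follows Carrasco and Florens (2000).

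### 2.3 Asymptotic Results and Inference

Let $\epsilon=(nh)^{-1/2}$ and
$$\begin{aligned}\Delta_n={}&\epsilon^{1/2}+h+\sup_{u\in\mathcal V}|\beta(u)-\beta(v)|+\frac1h\int_{\mathcal V}E\int_0^\tau|f(t,u)-f(t,v)|\,dt\,du\\&+h^{-1}P(M\ge2,\ \xi_1,\xi_2\in\mathcal E).\end{aligned}$$
Let $a_{\rm pl}=\mathbb 1(t\le\tau_0)(z-E_\mu[z\mid t])$ and $\Sigma=\int a_{\rm pl}a_{\rm pl}^{\rm T}d\mu$. In this notation, the limiting sandwich variance of Yang et al. is
$$\Gamma=\nu\,\Sigma^{-1}\langle a_{\rm pl},a_{\rm pl}\rangle\Sigma^{-1}.$$

**Regularity Conditions**

- **(C1)** For some $B$, we have $\sup_u|\beta(u)|<B$ and $E[|Z|^4\exp(2B|Z|)]<\infty$. Also $\sup_u\int_0^\tau\lambda_0(t,u)\,dt<\infty$.
- **(C2)** $P(T_1\wedge C\ge\tau_0)>0$, and $\Sigma$ is positive definite.
- **(C3)** $\int R(1+|z|^2)\,d\mu<\infty$.
- **(C4)** $L_n\to\infty$, $\rho_n\to0$ and $\Delta_n=o(\rho_n^2)$. There are matrices $\Theta_n$ with $\sup_{y\in\mathcal Y}|\beta(v+hy)-\Theta_n\pi(y)|=O(\epsilon)$.
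- **(C5)** $\hat G$ takes values in $[0,1]$ and depends only on $(Z_i,C_i)_{i\le n}$. With $\delta_G(z)=\sup_t|\hat G(t\mid z)-G(t\mid z)|$, we have $n^{-1}\sum_i\delta_G(Z_i)^2=o_p(\rho_n^2\epsilon^2)$.
- **(C6)** $Z$ is bounded and $C\le\bar c$ for some $\bar c\ge\tau$. The densities $f$ are uniformly bounded on $t\le\bar c$, and $F(T>\bar c)\ge\eta$ for a constant $\eta\in(0,1)$.

Conditions (C1) and (C2) correspond to those of Yang et al., without derivatives of $\lambda_0$. Condition (C3) adds a first moment for the number of events.

A suitable $\rho_n$ exists whenever $\Delta_n\to0$. This asks for $h\to0$, $nh\to\infty$, continuity at $v$, and that a subject rarely has two marks in the window. Their variance calculation implicitly uses assumptions of the last two kinds. For twice continuously differentiable $\beta$ and $r=1$, the last part of (C4) holds if $nh^5=O(1)$.

Condition (C5) is needed only for the functions (4), and (C6) only for the lower bound.

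To compare all estimators, we let the law vary with $n$. Let $P_n$ be laws in the model, with corresponding $\beta_n$, $S_n$ and $\mu_{n,u}$. We call $\{P_n\}$ *local* if it has the same law of $(Z,C)$ as $P$, satisfies (C1) uniformly, and obeys
$$\sup_u|\beta_n(u)-\beta(u)|=O(\epsilon),\qquad P_n(M\ge2,\ \xi_1,\xi_2\in\mathcal E)=O(h\Delta_n),$$
$$\sup_u\|\mu_{n,u}-\mu_u\|_{\rm TV}+\sup_{t\le\tau,\,z}|S_n(t\mid z)-S(t\mid z)|=O(\epsilon^{1/2}).$$
Total variation here refers to the measures of $e$. The constant sequence $P_n=P$ is local. Put $\beta_{n,h}=\int K^*(y)\beta_n(v+hy)\,dy$.

**Theorem 1 (Asymptotic Normality).** *Under (C1)–(C5), along every local sequence,*
$$\sqrt{nh}\{\tilde\beta(v)-\beta_{n,h}\}\xrightarrow{d}N(0,\nu I^{-1}),\qquad \hat I\xrightarrow{p}I.$$
*Under (C1)–(C4) alone, the same holds for $\tilde\beta_0(v)$ with $I_0$ in place of $I$. Moreover,*
$$\nu I^{-1}\preceq\nu I_0^{-1}\preceq\Gamma.$$

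If $P_n=P$ and $\beta$ is Hölder of order $\alpha\le r+1$, then $\beta_{n,h}=\beta(v)+O(h^\alpha)$. Thus the centring can be replaced by $\beta(v)$ when $nh^{2\alpha+1}\to0$, which for $\alpha=2$ is the condition $nh^5\to0$. Wald intervals then use the variance estimate $\nu\hat I^{-1}/(nh)$.

**Theorem 2 (Efficiency).** *Assume (C1)–(C4) and (C6). Let $\mathcal L\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Every sequence of estimators $\check\beta_n$ satisfies*
$$\sup_{\{P_n\}\ {\rm local}}\ \liminf_{n\to\infty}E_{P_n}\mathcal L\big(\sqrt{nh}(\check\beta_n-\beta_{n,h})\big)\ \ge\ E\mathcal L\big(N(0,\nu I^{-1})\big).$$
*Under (C5), $\tilde\beta(v)$ attains equality.*

Theorem 2 concerns the kernel average of $\beta$. The next result gives exact optimality for the value at $v$ itself. It uses the Taylor class of Sacks and Ylvisaker (1978) and a two-point argument in the manner of Donoho (1994).

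**Corollary 1 (Exact Minimax Error Probability).** *Let $v\in(0,1)$, $A>0$, $h=h_0n^{-1/5}$, $r=1$ and $K(y)=\frac34(1-y^2)$. Assume (C1)–(C6), and suppose the first coefficient $\beta_1$ is linear on a neighbourhood of $v$. Let $\mathcal S$ contain the local sequences that satisfy*
$$|\beta_{n1}(u)-\beta_{n1}(v)-b_n(u-v)|\le A(u-v)^2$$
*on that neighbourhood for some slopes $b_n$. Then*
$$\inf_{\{\check\beta_n\}}\ \sup_{\mathcal S}\ \limsup_{n\to\infty}\ \max_{\pm}P_n\big[\pm\{\check\beta_{n1}-\beta_{n1}(v)\}\ge Ah_0^2n^{-2/5}\big]=\Phi\Bigg(-\sqrt{\frac{16A^2h_0^5}{15[I^{-1}]_{11}}}\Bigg),$$
*and $\tilde\beta(v)$ attains the infimum.*

### 2.4 Implementation

The estimator requires one concave maximization and one ridge solve, and the latent distribution is never estimated. The number $L_n$ may grow at any rate. If $\Delta_n$ decays like a power of $n$, then $\rho_n=1/\log n$ is valid.

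Any $\hat G$ with $n^{-1}\sum_i\delta_G(Z_i)^2=O_p(n^{-1})$ meets the rate in (C5), because $n^{-1}=h\epsilon^2$. Examples are the within-stratum empirical survival functions, when $C$ depends on $Z$ only through finitely many strata. If no such estimator is available, $\tilde\beta_0$ can be used.

## 3 Efficiency Study

The gain has two sources: reweighting, from $\Gamma$ to $\nu I_0^{-1}$, and augmentation, from $\nu I_0^{-1}$ to $\nu I^{-1}$. Define
$$w(t,z,c)=\frac1{E_\mu[R^{-1}\mid t,z,c]},\qquad \bar z_w(t)=\frac{E_\mu[wz\mid t]}{E_\mu[w\mid t]}.$$

**Proposition 1 (Size of the Gain).** *Assume (C1)–(C3).*

*(a) We have $a_\circ=w(z-\bar z_w)$ and $I_0=\int w(z-\bar z_w)^{\otimes2}d\mu$. If $C$ is a function of $Z$, then $I=I_0$.*

*(b) If $f>0$ and $C$ has a continuous law given $Z$, then $\Gamma-\nu I_0^{-1}$ is positive definite.*

*(c) For $p=1$, both $\Gamma I_0/\nu$ and $I/I_0$ are unbounded over laws satisfying (C1)–(C6).*

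By (a), the best weight without augmentation is $w/R$. It multiplies the inverse count by the conditional harmonic mean of the count. By (b), the variance of every coefficient is strictly reduced when gap densities are positive and follow-up is continuously distributed. By (c), even the weight $w/R$ can lose almost all of the information.

## 4 Discussion

Theorems 1 and 2 answer the weighting question of Yang et al. under the stated conditions. No other weight, and no other estimation method, improves on $\nu I^{-1}$ uniformly over local sequences. When $R=1$ and $\tau_0=\tau$, we have $I=\Sigma$ and recover the variance of Sun et al. (2009).

The lower bound assumes bounded subject-specific hazards, which excludes gamma frailty. Theorem 1 has no such restriction, but we have not proved efficiency in that case. The results are asymptotic and pointwise in the mark, and we have not studied finite-sample performance.

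# Supplementary Materials

## S1 Preliminary Results

Exchangeability gives $U_kd=E_\mu[d\,\mathbb 1(m\ge k)\mid e]$. Hence
$$\int U_kd\,d\mu=\int d\,d\mu^{(k)},\qquad \|U_kd\|_{\mathcal H}^2\le\frac1{k+1}\int d^2d\mu^{(k)}. \tag{S1}$$
It also gives $E[\bar Y(t)\mid Z,C]=S(t\mid Z)\mathbb 1(C\ge t)$. By (1), for bounded $\zeta$,
$$\int\zeta(t)q(z,c)\,d\mu_u=\int_0^\tau\zeta(t)\lambda_0(t,u)\,s[q](t,\beta(u))\,dt. \tag{S2}$$

Unless another argument is shown, $\phi$ is evaluated at $\beta(v)$. Put $\Omega=\langle\phi,\phi\rangle$, $D=-\int\partial_\theta\phi\,d\mu$ and $W=(\Omega+\rho_n{\rm Id})^{-1}D$.

**Lemma 1.** *For every $u$, $\int\phi(e;\beta(u))\,d\mu_u=0$. Also $W^{\rm T}\phi\to a_*$ in $\mathcal H$, and both $W^{\rm T}D$ and $W^{\rm T}\Omega W$ tend to $I$. If only (3) is used, the limits are $a_\circ$ and $I_0$.*

*Proof.* The functions (3) have mean zero by (S2). In (4), the expression in braces integrates to zero over $c\ge\sigma_k$ under the law of $C$ given $z$. So (S1), applied with $\mu_u$, gives mean zero.

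Next, $D=\langle\phi,Rz\rangle$. For a function (3), by (S2), both sides equal
$$\int_0^{t'\wedge\tau}\lambda_0(t,v)\{s[qz]s[1]-s[q]s[z]\}^{\rm T}dt.$$
For a function (4), both sides vanish.

Suppose $k\ge1$ and $d'\in\mathcal D_k$ is orthogonal in $L^2(\mu^{(k)})$ to every $d$ in (4). The centring term drops out, so the signed measure $d'G(\sigma_k\mid z)\mu^{(k)}$ integrates every $q_k\mathbb 1(c\ge c')$ to zero. This measure is therefore zero. Since $G(\sigma_k\mid z)>0$ almost everywhere, $d'=0$. The same argument, with $s[1]$ in place of $G$, applies to (3) and $\mathcal D_0$. By (S1), the two families span a dense subspace of $\mathcal A$, and (3) spans a dense subspace of $\mathcal A_0$.

Since $D=\langle\phi,a_*\rangle$, the $j$th column of $W$ minimizes $\|a_{*j}-b^{\rm T}\phi\|_{\mathcal H}^2+\rho_n|b|^2$ over $b$. By density, this minimum tends to zero. Thus $W^{\rm T}\phi\to a_*$, and the other limits follow. The argument for $a_\circ$ is identical. ∎

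## S2 Proof of Theorem 1 (Asymptotic Normality)

**Step 1: the variance ordering.** Since $a_{\rm pl}$ has components in $\mathcal D_0$, we have $\Sigma=\langle a_{\rm pl},Rz\rangle=\langle a_{\rm pl},a_\circ\rangle$. So $I_0$ is nonsingular, and
$$\Gamma/\nu-I_0^{-1}\ \text{ is the Gram matrix of }\ \Sigma^{-1}a_{\rm pl}-I_0^{-1}a_\circ. \tag{S3}$$
Also $I\succeq I_0$, because $\mathcal A\supset\mathcal A_0$.

**Step 2: basic bounds.** Let $s_n$ and $\phi_n$ be the versions of $s$ and $\phi$ under $P_n$. For deterministic $a$, Jensen's inequality within each subject and (2) give
$$E|\mathbb P_na-E\mathbb P_na|^2\lesssim\epsilon^2\sup_y\int|a(y,e)|^2d\mu_{n,v+hy}. \tag{S4}$$
Consequently, for uniformly bounded deterministic $a_n$,
$$\mathbb P_na_n=\int K(y)\int a_n(y,e)\,d\mu\,dy+O_p(\Delta_n). \tag{S5}$$

The monotone family $\{\bar Y(t)\}$ and the family $\{\exp(\theta^{\rm T}Z)\}$ are VC-subgraph classes. Their product with a fixed $q$ therefore has a bounded uniform entropy integral. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the empirical process supremum by a constant times this integral times the $L^2$ norm of the envelope. By (C1),
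$$E\sup_{t\le\tau,\,|\theta|\le B}|\hat s[q]-s_n[q]|^2\lesssim n^{-1}, \tag{S6}$$
with one constant for all $|q|\le1+|z|^2$. Locality gives $s_n[q]-s[q]=O(\Delta_n)$ uniformly.

Because $\sum j^{-2}<\infty$, the following bounds do not depend on $L_n$. They hold uniformly in $e$ and $|\theta|\le B$.

- The vector $\phi_n$ and its first two $\theta$-derivatives are bounded.
- Both $\phi_n-\phi$ and $\partial_\theta\phi_n-\partial_\theta\phi$ are $O(\Delta_n)$.
- We have $|\hat\phi-\phi_n|\lesssim O_p(n^{-1/2})+\delta_G(z)$ and $|\partial_\theta\hat\phi-\partial_\theta\phi_n|=O_p(n^{-1/2})$.

Given all $(Z_i,C_i)$, the mean of $\mathbb P_n\delta_G$ is at most a constant times $n^{-1}\sum_i\exp(B|Z_i|)\delta_G(Z_i)$. By Cauchy–Schwarz and (C5), $\mathbb P_n\delta_G=o_p(\rho_n\epsilon)$. Also $n^{-1/2}=o(\rho_n\epsilon)$ by (C4).

**Step 3: the initial estimator.** The gradient of $l_n$ at $\Theta_n$ is
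$$\mathbb P_n\Big[\mathbb 1(t\le\tau_0)\Big\{z-\frac{\hat s[z]}{\hat s[1]}(t,\Theta_n\pi(y))\Big\}\pi(y)^{\rm T}\Big].$$
By (C2), $s_n[1]$ is bounded away from zero on $t\le\tau_0$. Replacing $\hat s$ by $s_n$, and $\Theta_n\pi(y)$ by $\beta_n(v+hy)$, changes the gradient by $O_p(\epsilon)$. The resulting expression has mean zero by (S2) and is $O_p(\epsilon)$ by (S4).

By (S5) and (S6), the Hessian tends in probability to $-Q\otimes\Sigma$, uniformly on $|\Theta-\Theta_n|\le\epsilon^{1/2}$. Since $l_n$ is concave, $\hat\Theta$ exists with probability tending to one, and $\hat\Theta-\Theta_n=O_p(\epsilon)$.

**Step 4: linearization.** Steps 2 and 3 give $\hat\Omega-\Omega=O_p(\Delta_n)$ and $\hat D-D=O_p(\Delta_n)$. Both ridge inverses have operator norm at most $\rho_n^{-1}$. Hence
$$|W|\lesssim\rho_n^{-1},\qquad \hat W-W=O_p(\Delta_n/\rho_n^2)=o_p(1),\qquad \hat I=W^{\rm T}D+o_p(1)\xrightarrow{p}I.$$

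Let $X_n=\mathbb P_n[\chi(y)\phi_n(e;\beta_n(v+hy))]$. It has mean zero by Lemma 1 and is $O_p(\epsilon)$ by (S4). Taylor expansion and Step 2 yield
$$\mathbb P_n[\chi\hat\phi]=X_n+\mathbb P_n\big[\chi\,\partial_\theta\phi\,\{\hat\Theta\pi(y)-\beta_n(v+hy)\}\big]+o_p(\rho_n\epsilon).$$
The expression in braces is $(\hat\Theta-\Theta_n)\pi(y)$ plus a deterministic function of size $O(\epsilon)$. Apply (S5) to each part and use $\int K^*\pi=\pi(0)$. The middle term becomes $-\hat D\{\hat\Theta\pi(0)-\beta_{n,h}\}+O_p(\epsilon\Delta_n)$. Since $\hat I^{-1}\hat W^{\rm T}\hat D={\rm Id}$, the initial estimator cancels:
$$\tilde\beta(v)-\beta_{n,h}=\hat I^{-1}W^{\rm T}X_n+o_p(\epsilon).$$

**Step 5: the limit law.** Write $\epsilon^{-1}W^{\rm T}X_n=n^{-1/2}\sum_i\Psi_i$, where the $\Psi_i$ are centred i.i.d. copies of
$$\Psi=\frac1{\sqrt h\,R}\sum_{j\le M}\mathbb 1(\xi_j\in\mathcal E)K^*(y_j)W^{\rm T}\phi_n(e_j;\beta_n(V_j)).$$
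By (2), the terms of $E\Psi\Psi^{\rm T}$ that pair an event with itself sum to $\nu W^{\rm T}\Omega W+O(\Delta_n/\rho_n^2)$. This tends to $\nu I$ by Lemma 1. By exchangeability, the remaining terms are at most a constant times
$$\rho_n^{-2}h^{-1}P_n(M\ge2,\ \xi_1,\xi_2\in\mathcal E)=o(1).$$
Finally, $n^{-1/2}|\Psi|\lesssim\epsilon/\rho_n\to0$, so the Lindeberg theorem applies. The proof for $\tilde\beta_0$ is the same, without the terms in $\delta_G$. ∎

## S3 Proof of Theorem 2 (Efficiency)

We first show that every direction orthogonal to $\mathcal A$ can be approximated by nuisance scores. We then realize these scores within the model.

For a function $b(t,u)$ with values in $[0,1]$, let $c^+=c-\sigma_m$ be the censored gap and put
$$\tilde\psi_b=\prod_{j\le m}b(x_j)\cdot\frac{1-\int_{T\le c^+}b\,dF}{F(T>c^+)},\qquad \psi_b=E_\mu[\tilde\psi_b\mid e].$$
The first expression is the likelihood ratio of the other events when $F$ is thinned by $b$ and the removed mass is placed beyond $\bar c$. It is at most $1/\eta$. Let $\mathcal N\subset\mathcal H$ be the span of all $R\zeta(t)$ and $R\alpha(t,z)(\psi_b-1)$, with $\zeta$ and $\alpha$ bounded.

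**Lemma 2.** *Under (C6), $\mathcal N^\perp\subset\mathcal A$.*

*Proof.* Let $a\in\mathcal N^\perp$. By Cauchy–Schwarz, $a\in L^1(\mu)$. On $\{m\ge k\}$, put $a^{(k)}=a(z,c,t,\{x_1,\dots,x_k\})$. Given $(\gamma,z,c,t,x_1,\dots,x_k)$ with $m\ge k$, the event $m=k$ has probability at least $\eta$. Therefore
$$\int_{m\ge k}|a^{(k)}|^j\,d\mu\le\eta^{-1}\int_{m=k}|a|^j\,d\mu,\qquad j=1,2. \tag{S7}$$
Define $d_0=a^{(0)}$ and, for $k\ge1$,
$$d_k=a^{(k)}-\frac1k\sum_{j=1}^ka(z,c,t,\{x_i:i\le k,\ i\ne j\}).$$
Each $d_k$ is symmetric in $x_1,\dots,x_k$ and lies in $L^2(\mu^{(k)})$.

Write $B_k=\prod_{j\le k}b(x_j)$. Splitting according to $m$ and integrating over $x_{k+1}$ gives
$$\begin{aligned}\int a\alpha\tilde\psi_b\,d\mu&=\sum_{k\ge0}\int_{m\ge k}a^{(k)}\alpha B_k\{1-b(x_{k+1})\mathbb 1(m\ge k+1)\}\,d\mu\\&=\sum_{k\ge0}\int d_k\,\alpha B_k\,d\mu^{(k)}.\end{aligned}$$
The second equality uses exchangeability, and the series converge absolutely by (S7). By orthogonality, the left side equals $\int a\alpha\,d\mu$ for every $b$.

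Replace $b$ by $\lambda b$, with $0\le\lambda\le1$, and compare powers of $\lambda$. This gives
$$\int d_0\alpha\,d\mu=\int a\alpha\,d\mu,\qquad \int d_k\,\alpha B_k\,d\mu^{(k)}=0\quad(k\ge1).$$
Taking $\alpha=\zeta(t)$ and using $\langle a,R\zeta\rangle=0$ shows that $d_0\in\mathcal D_0$.

For $k\ge1$ we polarize, as in the completeness argument of Halmos (1946). Take $b=\sum_{j\le k}\lambda_j\mathbb 1_{A_j}$, with Borel sets $A_j$ and $0\le\lambda_j\le1/k$. By symmetry, the coefficient of $\lambda_1\cdots\lambda_k$ is
$$k!\int d_k\,\alpha\prod_{j\le k}\mathbb 1_{A_j}(x_j)\,d\mu^{(k)}.$$
It vanishes for all $\alpha$ and $A_j$, so $d_k\in\mathcal D_k$.

On $\{m\ge k\}$, we have $U_kd_k=U_ka^{(k)}-U_{k-1}a^{(k-1)}$. Thus $\sum_{j\le k}U_jd_j$, which belongs to $\mathcal A$, equals $a$ on $\{m\le k\}$ and $U_ka^{(k)}$ on $\{m>k\}$. By (S1) and (S7),
$$\Big\|a-\sum_{j\le k}U_jd_j\Big\|_{\mathcal H}\le\|a\mathbb 1(m>k)\|_{\mathcal H}+\eta^{-1/2}\|a\mathbb 1(m=k)\|_{\mathcal H}\to0.$$
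Hence $a\in\mathcal A$. ∎

For bounded $\mathbb R^p$-valued $\zeta,\alpha_1,\dots,\alpha_J$ and thinning functions $b_1,\dots,b_J$, define
$$\tilde\ell=z-\zeta(t)+\sum_{k=1}^J\alpha_k(t,z)(\tilde\psi_{b_k}-1),\qquad \ell_u=E_{\mu_u}[\tilde\ell\mid e],\qquad I_\ell=\langle R\ell_v,R\ell_v\rangle.$$
By Lemma 2, the components of $Rz-a_*$ lie in the closure of $\mathcal N$. We can therefore make $R\ell_v$ arbitrarily close to $a_*$, and so $I_\ell$ arbitrarily close to $I$.

**Lemma 3.** *For each such choice there are laws $P_{n,\vartheta}$, $\vartheta\in\mathbb R^p$, defined for large $n$, with coefficient $\beta(u)+\epsilon\vartheta K^*(y)$ on $\mathcal V$ and $\beta(u)$ elsewhere. The sequence $\{P_{n,\vartheta_n}\}$ is local whenever $\vartheta_n$ is bounded. Under $P_{n,0}$, the log likelihood ratio of the sample is*
$$\vartheta^{\rm T}\mathbb G_n-\tfrac12\nu\,\vartheta^{\rm T}I_\ell\vartheta+o_p(1),\qquad \mathbb G_n\xrightarrow{d}N(0,\nu I_\ell).$$

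*Proof.* All bounds below are uniform for bounded $\vartheta$.

**The marginal law.** On $\mathcal E$, multiply the hazard (1) by $\exp[\epsilon K^*(y)\vartheta^{\rm T}\{z-\zeta(t)\}]$. This preserves the model and gives the stated coefficient. The marginal hazard is bounded by (C6), so $S$ is multiplied by $1+O(\epsilon h)$. The ratio of the new marginal density to the old one is therefore
$$\bar g=1+\mathbb 1_{\mathcal E}\{\epsilon K^*\vartheta^{\rm T}(z-\zeta)+O(\epsilon^2)\}+O(\epsilon h).$$

**The latent law.** Let $\delta=\epsilon^{1/2}$. Add to $\gamma$ an independent label $k\in\{0,\dots,J\}$, with probabilities $\varpi_k=\delta$ for $k\ge1$ and $\varpi_0=1-J\delta$. For $k\ge1$, set
$$g_k=1+\delta K^*\vartheta^{\rm T}\alpha_k\ \text{ on }\mathcal E,\qquad g_k=b_k\ \text{ off }\mathcal E.$$
Set $g_0=(\bar g-\delta\sum_{k\ge1}g_k)/\varpi_0$, which is $1+O(\delta)$.

Given label $k$, let the events be i.i.d. with density $g_kf$ on $t\le\bar c$. For large $n$ this is nonnegative and has mass at most $\{1+O(\delta)\}(1-\eta)<1$. Place the remaining mass on $t>\bar c$, in proportion to the new marginal density. Since $\sum_k\varpi_kg_k=\bar g$, the marginal law is exactly the one just constructed. Keep the law of $(Z,C)$ unchanged. This defines $P_{n,\vartheta}$.

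**One subject's likelihood.** Let $C^+=C-\sum_{j\le M}T_j$. The observed-data likelihood ratio $\Lambda_\vartheta=dP_{n,\vartheta}/dP$ is the conditional expectation, given the data, of
$$\tilde\Lambda_\vartheta=\sum_{k=0}^J\varpi_k\prod_{j\le M}g_k(\xi_j)\cdot\frac{1-\int_{T\le C^+}g_k\,dF}{F(T>C^+)}. \tag{S8}$$
Let $N$ count the observed events in $\mathcal E$, and put $H=(1-\eta)^{-M/4}$. Conditional independence and (C6) give $P(M=m,N\ge j)\lesssim m^jh^j(1-\eta)^{m-j}$. Hence
$$E[H^3\mathbb 1(N\ge j)]=O(h^j),\qquad j=0,1,2. \tag{S9}$$

For large $n$, $(M+1)^2\{1+O(\delta)\}^M\lesssim H$, so $\tilde\Lambda_\vartheta=1+O(\delta H)$. When $\vartheta=0$ we have $g_0\ge1$, so $\tilde\Lambda_0\ge1/2$.

The density of $\mu_{n,u}$ with respect to $\mu_u$ is $\Lambda_\vartheta$, evaluated with first event $(t,u)$. Since $\sup_u\int H\,d\mu_u<\infty$, their total variation distance is $O(\delta)$. By (S9), $P_{n,\vartheta}(N\ge2)=O(h^2)$. This proves locality.

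As the parameter moves from $0$ to $\vartheta$, the function $\varpi_kg_k$ changes by $\epsilon K^*\vartheta^{\rm T}\alpha_k\mathbb 1_{\mathcal E}$ for $k\ge1$. For $k=0$ it changes by
$$\mathbb 1_{\mathcal E}\Big\{\epsilon K^*\vartheta^{\rm T}\Big(z-\zeta-\sum_{k\ge1}\alpha_k\Big)+O(\epsilon^2)\Big\}+O(\epsilon h).$$
Each fraction in (S8), multiplied by $\varpi_k$, therefore changes by $O(\epsilon h)$. For $k\ge1$, replacing $g_k$ by $b_k$ in that fraction changes it by $O(h)$. Expanding the products one factor at a time gives
$$\tilde\Lambda_\vartheta-\tilde\Lambda_0=\epsilon K^*(y)\vartheta^{\rm T}\tilde\ell\,\mathbb 1(N=1)+O(\epsilon H\mathcal R),$$
where $\mathcal R=h+\delta\mathbb 1(N=1)+\mathbb 1(N\ge2)$. Here $y$ and $\tilde\ell$ refer to the single event in $\mathcal E$.

By Bayes' formula, the law of $\gamma$ given the data equals its law given $e$ under $\mu_u$, where $u$ is that event's mark. Taking conditional expectations and dividing by $\Lambda_0$ yields
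$$Y:=\Lambda_\vartheta/\Lambda_0-1=\epsilon\vartheta^{\rm T}\Xi+O(\epsilon H\mathcal R),\qquad \Xi=K^*(y)\ell_u(e)\mathbb 1(N=1).$$
The vector $\Xi$ is bounded. Since $\Lambda_0\lesssim H$, (S9) shows that the remainder has second moment $O\{\epsilon^2(h^2+\delta^2h)\}=o(n^{-1})$ under $P_{n,0}$.

**The limit.** By (2) and (S9), $E_{n,0}\Xi=O(h)$ and
$$E_{n,0}\Xi\Xi^{\rm T}=h\int K^*(y)^2\int R\,\ell_{v+hy}^{\otimes2}\,d\mu_{v+hy}\,dy+O(h^2+\delta h).$$
For any $\vartheta$,
$$\int R(\vartheta^{\rm T}\ell_u)^2d\mu_u=\max_a\int R(2a\,\vartheta^{\rm T}\tilde\ell-a^2)\,d\mu_u,$$
where the maximum is over functions $a(e)$ bounded by $\sup|\vartheta^{\rm T}\tilde\ell|$. The integrands do not depend on $u$, and $E_{\mu_u}[R\mid\gamma,z,c,t]\le1/\eta$. Replacing $u$ by $v$ therefore changes the maximum by at most a constant times $E\int_0^\tau|f(t,u)-f(t,v)|\,dt$. Thus $h^{-1}E_{n,0}\Xi\Xi^{\rm T}\to\nu I_\ell$.

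By the Lindeberg theorem, $\mathbb G_n=\epsilon\sum_i(\Xi_i-E_{n,0}\Xi_i)$ tends to $N(0,\nu I_\ell)$. Since $E_{n,0}Y=0$, we obtain
$$\sum_iY_i=\vartheta^{\rm T}\mathbb G_n+o_p(1),\qquad \sum_iY_i^2\xrightarrow{p}\nu\vartheta^{\rm T}I_\ell\vartheta,\qquad \max_i|Y_i|\xrightarrow{p}0.$$
Expanding $\sum_i\log(1+Y_i)$ completes the proof. ∎

**Completion of the proof of Theorem 2.** We use the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose a family is locally asymptotically normal with nonsingular information $\mathcal J$, and the normalized target shifts by $\nu\vartheta$. Then the supremum, over finite sets of $\vartheta$, of the limit inferior of the maximum risk is at least $E\mathcal L\{N(0,\nu^2\mathcal J^{-1})\}$.

In Lemma 3, $\mathcal J=\nu I_\ell$, and $\sqrt{nh}\,\beta_{n,h}$ shifts by $\vartheta\int K^{*2}=\nu\vartheta$. Choosing the worst $\vartheta$ in a finite set for each $n$ gives a local sequence. The lower bound therefore holds with covariance $\nu I_\ell^{-1}$. Let $I_\ell\to I$. Attainment follows from Theorem 1. ∎

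## S4 Proof of Corollary 1

Here $K^*=K$, $\nu=3/5$ and $\int y^2K=1/5$. Along $\mathcal S$, the first component of $\beta_{n,h}-\beta_n(v)$ is at most $Ah^2/5$ in absolute value. By Theorem 1, each error probability of $\tilde\beta$ has limit superior at most
$$\Phi\Big(-\tfrac45Ah_0^{5/2}\big/\sqrt{\tfrac35[I^{-1}]_{11}}\Big),$$
which is the stated value.

For the lower bound, apply Lemma 3 at $\pm\vartheta$, where $\vartheta$ is the first column of $I_\ell^{-1}$ multiplied by $\frac43Ah_0^{5/2}/[I_\ell^{-1}]_{11}$. The first coefficients are then $\beta_1(u)\pm A\{h^2-(u-v)^2\}_+$. Any sequence chosen from these two laws belongs to $\mathcal S$, and their values at $v$ are $\beta_1(v)\pm Ah^2$.

Comparing $\check\beta_{n1}$ with $\beta_1(v)$ defines a test between the two laws. Its error probabilities are bounded by those in the corollary. By Lemma 3 and the Neyman–Pearson lemma, the larger of them is at least $\Phi(-\sqrt{\nu\vartheta^{\rm T}I_\ell\vartheta})+o(1)$. Since $\nu\vartheta^{\rm T}I_\ell\vartheta=16A^2h_0^5/(15[I_\ell^{-1}]_{11})$, letting $I_\ell\to I$ finishes the proof. ∎

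## S5 Proof of Proposition 1

**(a)** On functions of $(t,z,c)$, the inner product is $\int ab\,w^{-1}d\mu$, and $1\le w\le E_\mu[R\mid t,z,c]$. If such a function $b\in\mathcal H$ is orthogonal to $\mathcal D_0$, then $b/w\in L^2(\mu)$ depends only on $t$. The function $w(z-\bar z_w)$ lies in $\mathcal H$ by (C3) and is orthogonal to every such $b$. Its components therefore lie in $\mathcal A_0$.

For $d\in\mathcal D_0$,
$$\langle Rz-w(z-\bar z_w),d\rangle=\int\bar z_w(t)\,d\,d\mu=0.$$
This identifies $a_\circ$ and $I_0$. If $C$ is a function of $Z$, then $\mathcal D_k=\{0\}$ for $k\ge1$, so $I=I_0$.

**(b)** Under $\mu$, the law of $x_1,x_2,\dots$ given $(t,z,c)$ does not depend on $c$. Since $f>0$, the function $w$ is strictly increasing in $c$. Suppose $b^{\rm T}(\Gamma-\nu I_0^{-1})b=0$. By (S3),
$$b^{\rm T}\Sigma^{-1}a_{\rm pl}=w\,b^{\rm T}I_0^{-1}(z-\bar z_w)\qquad\mu\text{-a.e.}$$
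The left side does not depend on $c$, whose law given $(t,z)$ is nondegenerate. Both sides must therefore vanish. Hence $b^{\rm T}I_0^{-1}b=0$, and $b=0$.

**(c)** Take $\beta=0$, $\tau=\tau_0=1$, independent uniform marks, and $Z\sim{\rm Bernoulli}(1/2)$ independent of everything else. The conditions hold in both examples below for every fixed $\kappa>1$, and we let $\kappa\to\infty$.

*Reweighting.* Let the gaps be standard exponential and let $C$ be uniform on $(0,\kappa)$. Then
$$1/w=\{1-\exp(t-c)\}/(c-t).$$
The ratio $\Gamma I_0/\nu$ is the product of the $\mu$-averages of $1/w$ and $w$. These are asymptotic to $(\log\kappa)/\kappa$ and $\kappa/2$, so the ratio is asymptotic to $\frac12\log\kappa$.

*Augmentation.* Put $q=\exp(-\kappa)$. Let the gaps be exponential with latent rate $1$ or $q^4$, at odds $q^3:1$. Let $C=q^{-2}$ with probability $q$, and $C=\kappa$ otherwise. Under $\mu$, given $t$, the odds of the slow rate lie between $q$ and $3q$. Poisson probabilities then give, uniformly in $t\le1$,
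$$\mu(R=1\mid t,c)\asymp q,\qquad E_\mu[\mathbb 1(R\ge2)/R\mid t,\ c=q^{-2}]=O(q^2).$$
Thus $w\le1+\kappa$ when $c=\kappa$, and $w=O(q^{-1})$ when $c=q^{-2}$. By (a), $I_0=O(\kappa)\Sigma$.

Now take
$$d=\mathbb 1(\sigma_1\le\kappa)\{q^{-1}\mathbb 1(c=q^{-2})-1\}\in\mathcal D_1,\qquad a=(z-\tfrac12)(1+U_1d)\in\mathcal A.$$
The factor $1+U_1d$ equals $1$ when $R=1$. When $R\ge2$, it equals $0$ if $c=\kappa$ and lies in $[1,q^{-1}]$ otherwise. Hence
$$\|a\|_{\mathcal H}^2=O(q+q\cdot q^{-2}\cdot q^2)\Sigma=O(q)\Sigma,\qquad \langle a,a_*\rangle=\langle a,Rz\rangle=\Sigma.$$
Cauchy–Schwarz gives $I\gtrsim\Sigma/q$. Therefore $I/I_0\gtrsim\exp(\kappa)/\kappa\to\infty$. ∎
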